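\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\SEC}{\mathrm{SEC}}
\newcommand{\Var}{\operatorname{Var}}
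\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Two-Sided Stability of the Sliced Entropy Deficit\\ via Sliced Poincar\'e--Korn Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^d$, $d\ge2$, with finite second moment and finite entropy $h(\mu)$, and let $\mu_\theta$ be its marginal in the direction $\theta$. The sliced entropy deficit
\[
 \cE(\mu):=d\int_{\Sd}h(\mu_\theta)\dd\sigma(\theta)-h(\mu)
\]
is non-negative and vanishes exactly on isotropic Gaussians. We determine it up to a universal factor, in every dimension and with no further assumption on $\mu$. It is comparable to the least cost of writing $\mu$ as a mixture, where one pays $d-1$ times the mutual information between a sample and its label, plus the average relative entropy of the components with respect to isotropic Gaussians.

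Consequently the deficit controls, with a universal constant, the R\'enyi divergence of order $1-1/d$ from a single isotropic Gaussian. The order cannot be raised to $1-o(1/d)$. For log-concave densities, with arbitrary covariance, the deficit is comparable to the relative entropy with respect to the nearest isotropic Gaussian.

The proof rests on two results about the sliced Poincar\'e--Korn (SPK) inequality, which Han introduced for the sliced Wasserstein deficit. A density with finite second moment satisfies a dimension-free SPK inequality whenever random projections contract relative entropy with respect to it by a fixed factor. And every $\mu$ as above is a mixture of such densities, with a label carrying information at most $5\cE(\mu)/(d-1)$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{Background}

Throughout, $d\ge2$, $\sigma$ is the uniform probability measure on $\Sd$, and $\gamma_d=N(0,I_d)$. If $X\sim\mu$, then $\mu_\theta$ is the law of $\theta\cdot X$. We write $h(\mu)=-\int\rho\log\rho$ for the entropy of $\mu=\rho\cL^d$, and $H(\cdot|\cdot)$ for relative entropy. Let
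\[
 \cP_H(\R^d):=\{\mu\in\cP_2(\R^d):H(\mu|\gamma_d)<\infty\}
\]
be the class of measures with finite second moment and finite entropy. Entropy is subadditive in each orthonormal basis. Averaging over bases shows that
\begin{equation}
\label{eq:deficit}
 \cE(\mu):=d\int_{\Sd}h(\mu_\theta)\dd\sigma(\theta)-h(\mu)\ge0,
 \qquad\mu\in\cP_H(\R^d).
\end{equation}
We call $\cE(\mu)$ the \emph{sliced entropy deficit}. Its zero set is the family of isotropic Gaussians
\[
 \cG_d:=\{N(a,tI_d):a\in\R^d,\ t>0\}.
\]
For any $G\in\cG_d$ the second moments cancel in the identity
\begin{equation}
\label{eq:deficit-relative}
 \cE(\mu)=H(\mu|G)-d\int_{\Sd}H(\mu_\theta|G_\theta)\dd\sigma(\theta).
\end{equation}
Hence, with $V(\mu):=\E|X-\E X|^2$,
\begin{equation}
\label{eq:N}
 \cE(\mu)\le\cN(\mu):=\min_{G\in\cG_d}H(\mu|G)
 =\frac d2\log\frac{2\pi e\,V(\mu)}{d}-h(\mu).
\end{equation}
The stability problem for \eqref{eq:deficit} asks to what extent \eqref{eq:N} can be reversed.

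The deficit arises in several ways. It is the mean total correlation of the coordinates of $X$ in a random basis, so a lower bound for it is a quantitative form of Maxwell's characterization of the Gaussian. By the duality of Carlen and Cordero-Erausquin \cite{CC}, inequality \eqref{eq:deficit} is the entropic form of Barthe's continuous Brascamp--Lieb inequality \cite{Barthe} for the uniform measure on the sphere. Finally, consider one step of sliced transport to $\gamma_d$, as used in \cite{PKD,LCM}: choose a random orthonormal basis and send each coordinate monotonically to $\gamma_1$. The expected relative entropy of the image with respect to $\gamma_d$ is exactly $\cE(\mu)$.

\medskip

Our starting point is the work of Han \cite{Han} on the sliced Wasserstein deficit
$\cD(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)$. To study its stability, he introduced the \emph{ridge defect} of a vector field $u\in L^2(\mu;\R^d)$,
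\[
 \cR_\mu(u):=\int_{\Sd}\E\bigl[\Var(\theta\cdot u(X)\mid\theta\cdot X)\bigr]\dd\sigma(\theta),
\]
and the \emph{sliced Poincar\'e--Korn inequality} for gradient fields. In normalized form it reads
\begin{equation*}
\label{eq:spk}
 d\,\cR_\mu(u)\ge\overline\kappa\,\dist^2_{L^2(\mu)}(u,\cA_d),
 \qquad
 \cA_d:=\{x\mapsto\lambda x+b:\lambda\in\R,\ b\in\R^d\}.
 \tag{SPK}
\end{equation*}
Han found the sharp constant $\overline\kappa=(d-1)/(d+2)$ for isotropic Gaussians and deduced bounds for their bounded perturbations. He showed that the constant can degenerate for anisotropic Gaussians, and asked for a dimension-free bound for isotropic log-concave measures.

When $u=\nabla\log\rho$, the two sides of \eqref{eq:spk} are, up to constants, the rates at which $\cE$ and $\cN$ decrease under the heat flow (Lemma~\ref{lem:heat}). Thus \eqref{eq:N} can be reversed whenever \eqref{eq:spk} holds along the whole flow. For a general measure it does not. We show that this can always be repaired by conditioning, at a price which the deficit itself pays.

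\medskip

Integrating a spectral gap along the heat flow is the method behind the entropy jump inequalities of Ball--Barthe--Naor \cite{BBN} and Johnson--Barron \cite{JB}, where a Poincar\'e inequality is assumed. For the entropy power inequality, stability under log-concavity hypotheses was proved by Courtade--Fathi--Pananjady \cite{CFP} and Eldan--Mikulincer \cite{EM}. Gaussian mixtures appear as an obstruction in \cite{CFP}, and as approximating measures in the work of Eldan--Lehec--Shenfeld \cite{ELS} on the logarithmic Sobolev inequality.

Results for general densities are more recent. Bennett and Christ \cite{BC} proved Gaussian stability for Brascamp--Lieb inequalities with exponents in $(1,2)$. Ammari \cite{Ammari} and Ammari--Figalli \cite{AF} obtained sharp quantitative estimates, and El Fartass--Gavalakis--Kontoyiannis \cite{EGK} proved qualitative $L^1$ stability of the entropy power inequality. These works treat finitely many linear maps, and their quantitative estimates bound a deficit from below by a distance of Hellinger type. Such a distance is bounded, so it cannot describe a deficit from above, and it says nothing once the deficit is large. In high dimension $\cE$ is often of order $d$, as it is for the uniform measure on a cube. We are not aware of an earlier two-sided estimate for $\cE$.

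\subsection{Main results}

A \emph{label} for $\mu$ is a random variable $W$ with values in a standard Borel space, defined jointly with $X\sim\mu$. Write $\mu^W$ for the conditional law of $X$ given $W$. Then $\mu=\E\mu^W$ represents $\mu$ as a mixture, and $I(X;W)=\E H(\mu^W|\mu)$ is the mutual information. Define the \emph{mixture cost}
\begin{equation}
\label{eq:M}
 \cM(\mu):=\inf_W\Bigl\{(d-1)\,I(X;W)+\E\,\cN(\mu^W)\Bigr\},
\end{equation}
where $W$ ranges over labels with $I(X;W)<\infty$. Appendix~\ref{app:closed} gives a formula without labels. Identifying each Gaussian with its density $g$,
\begin{equation}
\label{eq:M-closed}
 \cM(\mu)=\inf_{\pi\in\cP(\cG_d)}\int_{\R^d}\rho(x)\log\frac{\rho(x)}{\bigl(\int g(x)^{1/d}\dd\pi(g)\bigr)^d}\dd x.
\end{equation}

\begin{theorem}[Two-sided stability]
\label{thm:main}
There is a universal constant $c_0>0$ such that, for every $d\ge2$ and every $\mu\in\cP_H(\R^d)$,
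\[
 c_0\,\cM(\mu)\le\cE(\mu)\le\cM(\mu).
\]
\end{theorem}

In this sense mixtures are the only obstruction to reversing \eqref{eq:N}. The constant $1$ in the upper bound is optimal, and the weight $d-1$ in \eqref{eq:M} is forced up to a universal factor; see Proposition~\ref{prop:two}.

The theorem also determines how strongly the deficit controls the distance to a single Gaussian. For $\alpha\in(0,1)$ let $D_\alpha(\mu\|G)=\frac1{\alpha-1}\log\int\rho^\alpha g^{1-\alpha}$ be the R\'enyi divergence. It increases to $H(\mu|G)$ as $\alpha\uparrow1$, and $D_{1/2}$ already dominates the squared Hellinger distance.

\begin{corollary}[R\'enyi stability of optimal order]
\label{cor:renyi}
For every $\mu\in\cP_H(\R^d)$,
\[
 \cE(\mu)\ge c_0\inf_{G\in\cG_d}D_{1-1/d}(\mu\|G).
\]
More generally, if $1-1/d\le\alpha<1$, then
\begin{equation}
\label{eq:renyi}
 \cE(\mu)\ge c_0\,\frac{(d-1)(1-\alpha)}{\alpha}\inf_{G\in\cG_d}D_\alpha(\mu\|G).
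\end{equation}
For each such $d$ and $\alpha$, \eqref{eq:renyi} becomes false if $c_0$ is replaced by a number larger than $1$.
\end{corollary}

The endpoint $\alpha=1$ fails in general. It holds in the following two classes.

\begin{theorem}[Stability in relative entropy]
\label{thm:logconcave}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is a universal $c>0$ such that every probability measure $\mu$ on $\R^d$ with a log-concave density satisfies
\[
 c\,\cN(\mu)\le\cE(\mu)\le\cN(\mu).
\]
\item Let $\mu\in\cP_H(\R^d)$ and $K\ge2$, and put $\widetilde X=(X-\E X)/\sqrt{V(\mu)}$. If
$\E e^{|\widetilde X|^2/K}\le K$ and $\sup_a\E|\widetilde X-a|^{-1/K}\le K$,
then the same inequalities hold with $c$ depending only on $K$.
\end{enumerate}
\end{theorem}

Part (i) is the entropic counterpart of Han's question. It requires no isotropic normalization, and its proof uses neither the KLS theorem nor the slicing theorem. We do not claim that \eqref{eq:spk} itself holds for all isotropic log-concave measures.

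\paragraph*{Entropy contraction and the SPK inequality.}
For $\eta\in(0,1)$, we say that $\mu$ has the \emph{sliced entropy contraction} property $\SEC(\eta)$ if
\begin{equation*}
\label{eq:sec}
 \int_{\Sd}H(\nu_\theta|\mu_\theta)\dd\sigma(\theta)\le\eta\,H(\nu|\mu)
 \qquad\text{for every probability measure }\nu.
 \tag{SEC}
\end{equation*}
With $\eta=1$ this would hold for every $\mu$. With $\eta<1$ it is a strong data processing inequality in the sense of Ahlswede and G\'acs \cite{AG}. Courtade \cite{Courtade} studied inequalities of this form for measures that split along random subspaces. By subadditivity, isotropic Gaussians satisfy $\SEC(1/d)$.

Theorem~\ref{thm:main} follows from the next two theorems.

\begin{theorem}[Entropy contraction implies SPK]
\label{thm:spk}
For each $\eta\in(0,1)$ there is $c(\eta)>0$, independent of $d$, with the following property. If $\mu\in\cP_2(\R^d)$ is absolutely continuous and satisfies $\SEC(\eta)$, then
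\[
 d\,\cR_\mu(u)\ge c(\eta)\dist^2_{L^2(\mu)}(u,\cA_d)
 \qquad\text{for all }u\in L^2(\mu;\R^d).
\]
\end{theorem}

Here $u$ need not be a gradient, and the density of $\mu$ need not be positive or regular. The hypothesis is preserved by convolution, which is what makes it usable along the heat flow.

\begin{theorem}[Decomposition]
\label{thm:decomposition}
Let $\mu\in\cP_H(\R^d)$ and $1/d<\eta<1$. There is a label $W$ such that, almost surely, $\mu^W$ belongs to $\cP_H(\R^d)$ and satisfies $\SEC(\eta)$, and
\begin{equation}
\label{eq:decomposition}
 (d\eta-1)\,I(X;W)+\E\,\cE(\mu^W)\le\cE(\mu).
\end{equation}
\end{theorem}

We construct $W$ by splitting the measure repeatedly and charging each split to a decrease of $\cE$. Austin \cite{Austin1,Austin2} used such a decrement argument, with the dual total correlation, to decompose measures on product spaces. Related ideas appear in Eldan's entropy-efficient decompositions \cite{Eldan} and in the entropic minimization argument of Gowers--Green--Manners--Tao \cite{GGMT}.

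The two theorems also apply to the sliced Wasserstein deficit. They give a version of Han's stability estimate, with the homothety allowed to depend on the label, in which no spectral gap is assumed for the source.

\begin{corollary}[Sliced Wasserstein stability after conditioning]
\label{cor:sw}
Each $\mu\in\cP_H(\R^d)$ has a label $W$ with $I(X;W)\le5\cE(\mu)/(d-1)$ and the following property. Let $\nu\in\cP_2(\R^d)$, let $T$ be the Brenier map from $\mu$ to $\nu$, and suppose that the monotone map from $\mu_\theta$ to $\nu_\theta$ is $\Lambda$-Lipschitz for a.e.\ $\theta$. Then, with a universal constant $C$,
\[
 \E\,\dist^2_{L^2(\mu^W)}(T,\cA_d)\le C\,d\,\Lambda\,\cD(\mu,\nu).
\]
\end{corollary}

\paragraph{Further research}
Our constants are effective but very small, and we do not know the best value of $c_0$. It would also be interesting to prove the analogue of Theorem~\ref{thm:main} for projections onto $k$-dimensional subspaces, uniformly in $k\le d/2$. The proof of Theorem~\ref{thm:spk} uses bounds on marginal densities that are specific to low-dimensional projections.

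\paragraph{Organization}
Section~\ref{sec:sec} collects basic properties of \eqref{eq:sec}. Theorems~\ref{thm:spk} and~\ref{thm:decomposition} are proved in Sections~\ref{sec:spk} and~\ref{sec:decomposition}. Section~\ref{sec:stability} deduces Theorem~\ref{thm:main} and the two corollaries, and Section~\ref{sec:logconcave} proves Theorem~\ref{thm:logconcave}. Section~\ref{sec:examples} contains examples and the optimality statements. The appendices prove an incidence formula and the identity \eqref{eq:M-closed}.

\section{Sliced entropy contraction}
\label{sec:sec}

We use the chain rule, data processing, and the convexity and lower semicontinuity of relative entropy without comment. We also use the entropy inequality
\begin{equation}
\label{eq:DV}
 \int\phi\dd\nu\le H(\nu|\mu)+\log\int e^\phi\dd\mu.
\end{equation}
It suffices to check \eqref{eq:sec} when $f=\mathrm d\nu/\mathrm d\mu$ is bounded. Indeed, apply it to the normalization of $\min(f,n)\mu$ and let $n\to\infty$, using lower semicontinuity and Fatou's lemma on the left. The property is invariant under translations and dilations of $\mu$.

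Gaussian directions are convenient for dimension-free estimates. Let $\xi\sim\gamma_d$ be independent of $X\sim\mu$. A \emph{ridge variable} is a Borel function of $(\xi,\xi\cdot X)$. For a Borel field $u\in L^2(\mu;\R^d)$, choose a finite Borel function $k_u$ with
$k_u(\xi,\xi\cdot X)=\E[\xi\cdot u(X)\mid\xi,\xi\cdot X]$, and set
\begin{equation}
\label{eq:residual}
 \zeta_u(\xi,x):=\xi\cdot u(x)-k_u(\xi,\xi\cdot x),
 \qquad
 \eps(u)^2:=\E\,\zeta_u(\xi,X)^2=d\,\cR_\mu(u).
\end{equation}
The last equality holds because $|\xi|$ is independent of $\xi/|\xi|\sim\sigma$ and $\E|\xi|^2=d$. Note that $\eps(u-a)=\eps(u)$ for $a\in\cA_d$.

For a random variable $f\ge0$, write $\Ent f=\E[f\log(f/\E f)]$.

\begin{lemma}[Functional forms]
\label{lem:functional}
Let $\mu$ satisfy $\SEC(\eta)$, let $f=f(X)$, and let $k$ be a ridge variable.
\begin{enumerate}[label=(\roman*)]
\item If $f\ge0$, $\E f\log^+f<\infty$, and $k$ is integrable and bounded below by a positive constant, then
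\[
 (1-\eta)\Ent f\le\E\Bigl[f\log\frac fk-f+k\Bigr].
\]
\item If $f\in L^2(\mu)$, then $(1-\eta)\Var f\le\E(f-k)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar f=\E[f\mid\xi,\xi\cdot X]$. For $\nu$ proportional to $f\mu$, \eqref{eq:sec} says that $\Ent\bar f\le\eta\Ent f$. The right-hand side of (i) equals
\[
 \Ent f-\Ent\bar f+\E\Bigl[\bar f\log\frac{\bar f}k-\bar f+k\Bigr],
\]
and the last integrand is non-negative. This proves (i).

For bounded $f$, apply the entropy contraction to $1+tf$ and let $t\to0$. This gives $\Var\bar f\le\eta\Var f$, which extends to $L^2(\mu)$ by density. Now (ii) follows from $\E(f-k)^2\ge\Var f-\Var\bar f$.
\end{proof}

The next lemma is an instance of the usual tensorization argument for such inequalities.

\begin{lemma}[Convolution]
\label{lem:convolution}
If $\mu$ and $\mu'$ satisfy $\SEC(\eta)$, then so does $\mu*\mu'$.
\end{lemma}

\begin{proof}
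Let $\nu=f\,(\mu*\mu')$ with $f$ bounded, and let $(A,B)$ have law $f(x+y)\dd\mu(x)\dd\mu'(y)$. Then $A+B\sim\nu$. Denote by $p$ the law of $A$ and by $q^A$ the law of $B$ given $A$. The chain rule gives
\[
 H(\nu|\mu*\mu')=H(p|\mu)+\E H(q^A|\mu').
\]
By data processing, $H(\nu_\theta|(\mu*\mu')_\theta)$ is at most the relative entropy of the law of $(\theta\cdot A,\theta\cdot B)$ with respect to $\mu_\theta\otimes\mu'_\theta$. The law of $\theta\cdot B$ given $\theta\cdot A$ is an average of the measures $(q^A)_\theta$. So the chain rule and convexity give
\[
 H(\nu_\theta|(\mu*\mu')_\theta)\le H(p_\theta|\mu_\theta)+\E H((q^A)_\theta|\mu'_\theta).
\]
Integrate in $\theta$ and apply \eqref{eq:sec} to each term.
\end{proof}

\section{The SPK inequality under entropy contraction}
\label{sec:spk}

We now prove Theorem~\ref{thm:spk}. Entropy contraction forces $\mu$ to live at a single scale and to give little mass to small balls. This controls the marginal densities, and allows a quantitative version of the chord and three-point argument of \cite[Section~2]{Han}. The result is rigidity outside a set of small measure. A second use of entropy contraction removes the exceptional set.

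In this section $\mu=\rho\cL^d\in\cP_2(\R^d)$ satisfies $\SEC(\eta)$. Increasing $\eta$ if necessary, we assume $\eta\ge1/2$, and we put
\[
 s:=1/\eta\in(1,2].
\]
The letter $C$ denotes constants depending only on $\eta$, and $X'$ is an independent copy of $X$.

Fix a Borel version of $\rho$. For $\xi\ne0$, the variable $\xi\cdot X$ has the density
\[
 p_\xi(t):=\frac1{|\xi|}\int_{\{y:\,\xi\cdot y=t\}}\rho\dd\cH^{d-1}.
\]
Let $\gamma_{z^\perp}$ be the standard Gaussian measure on the hyperplane $z^\perp$. Appendix~\ref{app:incidence} shows that, for every $x\in\R^d$ and every Borel $F\ge0$,
\begin{equation}
\label{eq:incidence}
 \E\bigl[F(\xi)\,p_\xi(\xi\cdot x)\bigr]
 =\frac1{\sqrt{2\pi}}\int\frac1{|x-y|}\Bigl(\int F\dd\gamma_{(x-y)^\perp}\Bigr)\dd\mu(y).
\end{equation}

\subsection{Small balls and marginal densities}

\begin{lemma}[A single scale]
\label{lem:scale}
After a translation and a dilation of $\mu$,
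\begin{align}
 \mu(B(a,r))&\le e\,r^s&&\text{for all }a\in\R^d,\ r>0,\label{eq:frostman}\\
 \Pp(|X|>R)&\le C/(\log R)^2&&\text{for all }R>1.\label{eq:tight}
\end{align}
\end{lemma}

\begin{proof}
Consider the potential
\[
 U(x):=\int\frac{\mathrm d\mu(y)}{|x-y|}=\int_0^\infty\mu(B(x,r))\,\frac{\mathrm dr}{r^2}.
\]
Suppose first that $\sup U<\infty$, and dilate so that $\sup U=1$.

Let $B=B(a,r)$ have positive measure. Let $\nu=\mu(\cdot\mid B)$, and let $Y\sim\nu$ be independent of $\xi$. Write $q_\xi$ for the density of $N(\xi\cdot a,r^2)$. For fixed $\xi$, the law of $\xi\cdot Y$ has non-negative relative entropy with respect to $q_\xi$. Therefore
\[
 \int H(\nu_\theta|\mu_\theta)\dd\sigma(\theta)\ge\E\log q_\xi(\xi\cdot Y)-\E\log p_\xi(\xi\cdot Y).
\]
Since $|Y-a|\le r$, the first term is at least $-\log(\sqrt{2\pi e}\,r)$. By Jensen's inequality and \eqref{eq:incidence} with $F=1$,
\[
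 \E\log p_\xi(\xi\cdot Y)\le\log\frac{\E U(Y)}{\sqrt{2\pi}}\le-\log\sqrt{2\pi}.
\]
As $H(\nu|\mu)=-\log\mu(B)$, \eqref{eq:sec} gives $\mu(B)\le(\sqrt e\,r)^s$. This implies \eqref{eq:frostman}.

Translate so that $U(0)\ge1/2$. Choose $r_0=r_0(\eta)\in(0,1)$ with $e\,r_0^{s-1}/(s-1)\le1/8$. Splitting the integral for $U(0)$ at $r_0$ and $8$, we get
\[
 \frac12\le\frac18+\frac{\mu(B(0,8))}{r_0}+\frac18,
\]
that is,
\begin{equation}
\label{eq:heavy-ball}
 \mu(B(0,8))\ge r_0/4.
\end{equation}
The variable $f=\log|X|$ is square integrable, because $U(0)<\infty$ and $\mu\in\cP_2(\R^d)$. Moreover $\log|\xi\cdot X|=f+\log|Z|$, where $Z=\xi\cdot X/|X|$ is standard normal. Lemma~\ref{lem:functional}(ii) gives $\Var f\le C$. By \eqref{eq:heavy-ball} and Chebyshev's inequality, $\E f\le C$. Hence $\E(f_+)^2\le C$, which proves \eqref{eq:tight}.

It remains to show that $\sup U$ is always finite. The measure $\mu_t=\mu*N(0,tI_d)$ satisfies $\SEC(\eta)$ by Lemma~\ref{lem:convolution}, since $1/d\le\eta$. Its density is bounded and $d\ge2$, so its potential $U_t$ is bounded. By \eqref{eq:heavy-ball}, some ball of radius $8/\sup U_t$ has $\mu_t$-measure at least $r_0/4$. On the other hand,
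\[
 \sup_a\mu_t(B(a,r))\le\sup_a\mu(B(a,r))\longrightarrow0\qquad(r\to0),
\]
because $\mu$ is absolutely continuous. Thus $\sup U_t$ is bounded uniformly in $t$. Fatou's lemma gives $U\le\liminf_{t\to0}U_t$, which finishes the proof.
\end{proof}

The conclusion of Theorem~\ref{thm:spk} is also invariant under translations and dilations. So we assume \eqref{eq:frostman} and \eqref{eq:tight} for the rest of the section. The next lemma uses the Fourier method from Kaufman's proof of the projection theorem \cite{Kaufman}. It relies on the strict inequality $s>1$.

\begin{lemma}[Marginal densities]
\label{lem:density}
Let $Q:=p_\xi(\xi\cdot X)$ and $b:=(1+s)/2$. Then $\E Q^b\le C$.
\end{lemma}

\begin{proof}
Let $\widehat p_\xi$ be the characteristic function of $p_\xi$. By \eqref{eq:frostman},
\[
 \E|\widehat p_\xi(\omega)|^2=\E e^{-\omega^2|X-X'|^2/2}
 =\int_0^\infty\Pp\Bigl(|X-X'|<\frac r{|\omega|}\Bigr)re^{-r^2/2}\dd r\le C|\omega|^{-s}.
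\]
In particular $p_\xi\in L^2(\R)$ almost surely. Fix $K>0$, and split $p_\xi$ into the parts with frequencies $|\omega|\le K$ and $|\omega|>K$. The first part is bounded by $K/\pi$. Hence the second is at least $p_\xi/2$ almost everywhere on $\{p_\xi>K\}$. Plancherel's theorem gives
\[
 K\,\Pp(Q>K)\le\E\int_{\{p_\xi>K\}}p_\xi^2\dd t
 \le\frac4{2\pi}\int_{|\omega|>K}\E|\widehat p_\xi(\omega)|^2\dd\omega\le CK^{1-s}.
\]
Thus $\Pp(Q>K)\le CK^{-s}$. Since $b<s$, the lemma follows.
\end{proof}

\subsection{Rigidity in probability}

For $x\ne y$, we measure the failure of a chord of $u$ to be parallel to $x-y$ by
\[
 \Delta_u(x,y):=\dist\bigl(u(x)-u(y),\,\R(x-y)\bigr).
\]

\begin{lemma}[Almost parallel chords]
\label{lem:chords}
Let $q:=2(1-1/b)\in(0,1)$. For every $u\in L^2(\mu;\R^d)$,
\[
 \E\frac{\Delta_u(X,X')^q}{|X-X'|}\le C\eps(u)^q.
\]
\end{lemma}

\begin{proof}
If $\xi\perp x-y$, the ridge terms in \eqref{eq:residual} cancel, and
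\[
 \xi\cdot(u(x)-u(y))=\zeta_u(\xi,x)-\zeta_u(\xi,y).
\]
Under $\gamma_{(x-y)^\perp}$, the left-hand side is a centered normal variable with standard deviation $\Delta_u(x,y)$. Consequently
\[
 \Delta_u(x,y)^q\le C\int\bigl(|\zeta_u(\xi,x)|^q+|\zeta_u(\xi,y)|^q\bigr)\dd\gamma_{(x-y)^\perp}(\xi).
\]
Divide by $|x-y|$ and integrate against $\mu\otimes\mu$. By symmetry, \eqref{eq:incidence}, and H\"older's inequality with $q/2+1/b=1$,
\[
 \E\frac{\Delta_u(X,X')^q}{|X-X'|}\le C\,\E\bigl[|\zeta_u(\xi,X)|^qQ\bigr]\le C\eps(u)^q(\E Q^b)^{1/b}.
\]
Lemma~\ref{lem:density} bounds the last factor.
\end{proof}

\begin{lemma}[Quantitative three-point argument]
\label{lem:three}
For every $\delta\in(0,1)$ there is $L=L(\delta,\eta)$ such that each $u\in L^2(\mu;\R^d)$ admits $a\in\cA_d$ with
\[
 \mu\bigl(|u-a|>L\eps(u)\bigr)\le\delta.
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps(u)$. Let $X_1,X_2,X$ be independent with law $\mu$, and let $\ell$ be the line through $X_1$ and $X_2$. For $R>1>r>0$ and $K>0$, consider the conditions
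\begin{enumerate}[label=(\alph*)]
\item $|X_1|,|X_2|,|X|\le R$;
\item $|X_1-X_2|\ge r$ and $\dist(X,\ell)\ge r$;
\item $\Delta_u\le K\eps$ on each of the three pairs of points.
\end{enumerate}
By \eqref{eq:tight}, (a) fails with probability at most $C/(\log R)^2$. The points of norm at most $R$ within distance $r$ of a given line can be covered by at most $3R/r$ balls of radius $2r$, in any dimension. So by \eqref{eq:frostman}, the probability that (a) holds and (b) fails is at most $CRr^{s-1}$. By Lemma~\ref{lem:chords}, the probability that (a) holds and (c) fails is at most $CRK^{-q}$, and it is zero if $\eps=0$.

Choose $R$, then $r$, then $K$, depending only on $\delta$ and $\eta$, so that (a)--(c) hold with probability at least $1-\delta$. Fix values $x_1,x_2$ of $X_1,X_2$ for which the set $S$ of points $x$ satisfying (a)--(c) has $\mu(S)\ge1-\delta$. Define
\[
 a(x):=u(x_1)+\frac{(u(x_2)-u(x_1))\cdot(x_2-x_1)}{|x_2-x_1|^2}\,(x-x_1),
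 \qquad v:=u-a.
\]
Then $\Delta_v=\Delta_u$, $v(x_1)=0$, and $|v(x_2)|=\Delta_u(x_1,x_2)\le K\eps$. For $x\in S$ it follows that
\[
 \dist\bigl(v(x),\R(x-x_1)\bigr)\le K\eps,
 \qquad
 \dist\bigl(v(x),\R(x-x_2)\bigr)\le2K\eps.
\]
Let $\vartheta$ be the angle between these two lines. Computing the area of the triangle $x_1x_2x$ in two ways gives
\[
 \sin\vartheta=\frac{|x_1-x_2|\dist(x,\ell)}{|x-x_1|\,|x-x_2|}\ge\frac{r^2}{4R^2}.
\]
The sine of the angle between lines through the origin satisfies the triangle inequality. Hence $|v(x)|\sin\vartheta\le3K\eps$, and we may take $L=12KR^2/r^2$.
\end{proof}

\subsection{Removing the exceptional set}

We show that a field with small ridge defect cannot concentrate its $L^2$ norm on a small set. Put
\[
 \Psi(t):=\frac t{\log(e+t)},\qquad t\ge0.
\]
The function $\Psi$ is increasing and $\Psi(t)/t$ is decreasing. Therefore $\Psi$ is subadditive, and
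\begin{equation}
\label{eq:Psi}
 \min(1,\lambda)\Psi(t)\le\Psi(\lambda t)\le\max(1,\lambda)\Psi(t),\qquad\lambda\ge0.
\end{equation}
Also $\Psi(t)\le t$, and $\Psi(t)\ge\sqrt{e+t}$ for large $t$. These two bounds give
\begin{equation}
\label{eq:Psi-log}
 \Psi(t)\log^+\Psi(t)\le t\le C\Psi(t)+2\Psi(t)\log^+\Psi(t).
\end{equation}

\begin{lemma}[No concentration]
\label{lem:noconc}
There are $\eps_0,m_0\in(0,1)$, depending only on $\eta$, such that $\|v\|_{L^2(\mu)}=1$ and $\eps(v)\le\eps_0$ imply $\E\Psi(|v(X)|^2)\ge m_0$.
\end{lemma}

\begin{proof}
Set $w=|v(X)|^2$, $f=\Psi(w)$ and $m=\E f\in(0,1]$. On $\{f\ge1\}$ we have $f\log(f/m)\ge f\log f$, and everywhere $f\log(f/m)\ge-m$. Since $\E w=1$, \eqref{eq:Psi-log} gives
\begin{equation}
\label{eq:ent-lower}
 \Ent f\ge\E f\log^+f-m\ge\frac12-Cm.
\end{equation}

For an upper bound, write $\xi\cdot v(X)=Z\sqrt w$, where $Z$ is standard normal and independent of $X$. Abbreviate $\zeta=\zeta_v(\xi,X)$ and $\eps=\eps(v)$. By \eqref{eq:residual}, $Z\sqrt w-\zeta$ is a ridge variable. For $\tau\in(0,1)$, so is
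\[
 k:=\tau^2+\Psi\bigl((Z\sqrt w-\zeta)^2\bigr).
\]
Subadditivity and \eqref{eq:Psi} give
\[
 \E k\le\tau^2+\E\Psi(2Z^2w)+2\eps^2\le\tau^2+3m+2\eps^2.
\]
Let $A=\{|Z|\ge2\tau,\ |\zeta|\le\tau\sqrt w\}$. On $A$ we have $k\ge\Psi(\tau^2w)\ge\tau^2f$. Off $A$ we use $k\ge\tau^2$ and $f\log^+f\le w$. In both cases,
\[
 f\log\frac fk\le2f\log\frac1\tau+w\one_{A^c}.
\]
By the independence of $Z$ and $w$,
\[
 \E[w\one_{A^c}]\le\Pp(|Z|<2\tau)+\frac{\eps^2}{\tau^2}\le2\tau+\frac{\eps^2}{\tau^2}.
\]
Lemma~\ref{lem:functional}(i) and \eqref{eq:ent-lower} now yield
\[
 (1-\eta)\Bigl(\frac12-Cm\Bigr)\le\Bigl(3+2\log\frac1\tau\Bigr)m+3\tau+\frac{3\eps^2}{\tau^2}.
\]
Take $\tau=(1-\eta)/24$ and $\eps_0^2=\tau^3$. The last two terms then add up to at most $(1-\eta)/4$. This forces a lower bound on $m$ depending only on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spk}]
Let $T=e^{4/m_0}$ and $\delta=m_0/(4T)$. Given $u$, take $L$ and $a$ from Lemma~\ref{lem:three}. We may assume that $u\ne a$ in $L^2(\mu)$. Put $v=(u-a)/\|u-a\|_{L^2(\mu)}$, so that $\mu(|v|>L\eps(v))\le\delta$. Separating the sets $\{|v|\le L\eps(v)\}$, $\{L\eps(v)<|v|\le\sqrt T\}$ and $\{|v|>\sqrt T\}$, we obtain
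\[
 \E\Psi(|v(X)|^2)\le L^2\eps(v)^2+\delta T+\frac1{\log T}=L^2\eps(v)^2+\frac{m_0}2.
\]
By Lemma~\ref{lem:noconc}, $\eps(v)^2\ge c(\eta):=\min\{\eps_0^2,\,m_0/(2L^2)\}$. Hence
\[
 d\,\cR_\mu(u)=\eps(v)^2\|u-a\|_{L^2(\mu)}^2\ge c(\eta)\dist^2_{L^2(\mu)}(u,\cA_d).\qedhere
\]
\end{proof}

\section{Decomposition into contracting components}
\label{sec:decomposition}

\subsection{The deficit under conditioning}

\begin{lemma}[Conditioning identity]
\label{lem:conditioning}
Let $\mu\in\cP_H(\R^d)$, and let $W$ be a label with $I(X;W)<\infty$. Then $\mu^W\in\cP_H(\R^d)$ almost surely, and
\begin{equation}
\label{eq:conditioning}
 \cE(\mu)=\E\,\cE(\mu^W)+d\int_{\Sd}I(\theta\cdot X;W)\dd\sigma(\theta)-I(X;W).
\end{equation}
\end{lemma}

\begin{proof}
The second moment of $\mu^W$ has finite expectation. By the chain rule,
\[
 \E H(\mu^W|\gamma_d)=H(\mu|\gamma_d)+I(X;W),
 \qquad
 \E H((\mu^W)_\theta|\gamma_1)=H(\mu_\theta|\gamma_1)+I(\theta\cdot X;W).
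\]
The first quantity is finite and dominates the second. Insert both into \eqref{eq:deficit-relative} with $G=\gamma_d$.
\end{proof}

Thus conditioning lowers the deficit whenever a random projection retains more than a fraction $1/d$ of the information in the label. A measure that violates \eqref{eq:sec} with $\eta>1/d$ has such a label, and the next lemma shows that one bit is enough.

Let $Y\sim\nu$, let $\phi:\R^d\to[0,1]$ be Borel, and let $B\in\{0,1\}$ satisfy $\Pp(B=1\mid Y)=\phi(Y)$. Define
\[
 \Gamma(\nu,\phi):=\int_{\Sd}I(\theta\cdot Y;B)\dd\sigma(\theta)-\eta\,I(Y;B),
 \qquad
 \Gamma^*(\nu):=\sup_\phi\Gamma(\nu,\phi)\in[0,\log2].
\]

\begin{lemma}[Binary labels]
\label{lem:binary}
Let $\nu$ and $\nu_n$ be absolutely continuous probability measures on $\R^d$. If $\nu_n\to\nu$ in total variation and $\Gamma^*(\nu_n)\to0$, then $\nu$ satisfies $\SEC(\eta)$.
\end{lemma}

\begin{proof}
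Fix $\phi$ and $\theta$. Let $a_0,a_1$ be the densities of the projections of $(1-\phi)\nu$ and $\phi\nu$ in the direction $\theta$. The conditional entropy of $B$ given $\theta\cdot Y$ is $\int\chi(a_0,a_1)$, where
\[
 \chi(a_0,a_1)=(a_0+a_1)\log(a_0+a_1)-a_0\log a_0-a_1\log a_1.
\]
The function $\chi$ is continuous and $0\le\chi\le a_0+a_1$. So this integral is continuous under $L^1$ convergence of $(a_0,a_1)$. It follows that $I(\theta\cdot Y;B)$ is continuous in $\nu$ for total variation, and the same argument applies to $I(Y;B)$. By bounded convergence in $\theta$,
\[
 \Gamma(\nu,\phi)=\lim_n\Gamma(\nu_n,\phi)\le0\qquad\text{for every }\phi.
\]

Now let $\nu'=f\nu$ be a probability measure with $f$ bounded, and take $\phi=tf$ for small $t>0$. Then $\Pp(B=1)=t$, and the two conditional laws of $Y$ are $\nu'$ and $\frac{1-tf}{1-t}\nu$. Therefore
\[
 I(Y;B)=tH(\nu'|\nu)+O(t^2),
 \qquad
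 I(\theta\cdot Y;B)\ge tH(\nu'_\theta|\nu_\theta).
\]
Divide the inequality $\Gamma(\nu,tf)\le0$ by $t$ and let $t\to0$.
\end{proof}

\subsection{Construction of the label}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
We construct bits $B_1,B_2,\dots$ and write $W_n=(B_1,\dots,B_n)$, with $W_0$ constant. Suppose that $W_n$ has been defined. For each of its finitely many values $w$ of positive probability, choose $\phi_w$ with
\[
 \Gamma(\mu^w,\phi_w)\ge\tfrac12\Gamma^*(\mu^w).
\]
If $\Gamma^*(\mu^w)=0$, a constant function will do. Draw $B_{n+1}$ so that $\Pp(B_{n+1}=1\mid X,W_n)=\phi_{W_n}(X)$.

The chain rule for mutual information gives
\[
 S_n:=\int I(\theta\cdot X;W_n)\dd\sigma(\theta)-\eta\,I(X;W_n)
 =\sum_{j<n}\E\,\Gamma(\mu^{W_j},\phi_{W_j})
 \ge\frac12\sum_{j<n}\E\,\Gamma^*(\mu^{W_j})\ge0.
\]
By Lemma~\ref{lem:conditioning},
\[
 \cE(\mu)=\E\,\cE(\mu^{W_n})+d\,S_n+(d\eta-1)I(X;W_n).
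\]
All three terms are non-negative, so $S_n$ and $I(X;W_n)$ are bounded. In particular $\sum_j\E\,\Gamma^*(\mu^{W_j})<\infty$, and
\begin{equation}
\label{eq:gain-zero}
 \Gamma^*(\mu^{W_n})\longrightarrow0\qquad\text{almost surely}.
\end{equation}

Let $W=(B_1,B_2,\dots)\in\{0,1\}^{\mathbb N}$, with law $\pi$. Mutual information is continuous along increasing $\sigma$-fields. Hence $I(X;W_n)\uparrow I(X;W)<\infty$, and $I(\theta\cdot X;W_n)\uparrow I(\theta\cdot X;W)$ for every $\theta$. Letting $n\to\infty$ in $S_n\ge0$ gives
\[
 \int I(\theta\cdot X;W)\dd\sigma(\theta)\ge\eta\,I(X;W).
\]
By Lemma~\ref{lem:conditioning}, $\mu^W\in\cP_H(\R^d)$ almost surely and \eqref{eq:decomposition} holds.

It remains to verify \eqref{eq:sec}. Since $I(X;W)<\infty$, the law of $(X,W)$ has a density $F$ with respect to $\mu\otimes\pi$, and $\mu^W=F(\cdot,W)\mu$. Similarly $\mu^{W_n}=F_n(\cdot,W_n)\mu$, where $F_n$ is the conditional expectation of $F$ under $\mu\otimes\pi$ given $x$ and the first $n$ bits. By martingale convergence, $F_n\to F$ in $L^1(\mu\otimes\pi)$. So, along a subsequence, $\mu^{W_n}\to\mu^W$ in total variation almost surely. Lemma~\ref{lem:binary} and \eqref{eq:gain-zero} show that $\mu^W$ satisfies $\SEC(\eta)$ almost surely.
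\end{proof}

\section{Stability of the sliced entropy deficit}
\label{sec:stability}

\subsection{The ridge defect of the score}

The following lemma keeps track of the remainder in the heat flow proof of subadditivity \cite{CC}. That remainder is Han's ridge defect.

\begin{lemma}[Heat flow identities]
\label{lem:heat}
Let $\mu\in\cP_H(\R^d)$. Let $\mu_t=\mu*N(0,tI_d)$ have density $\rho_t$, and put $u_t=\nabla\log\rho_t$. Then
\[
 \cE(\mu)=\frac12\int_0^\infty d\,\cR_{\mu_t}(u_t)\dd t,
 \qquad
 \cN(\mu)=\frac12\int_0^\infty\dist^2_{L^2(\mu_t)}(u_t,\cA_d)\dd t.
\]
\end{lemma}

\begin{proof}
Let $X_t=X+\sqrt t\,Y$, where $Y\sim\gamma_d$ is independent of $X$. Differentiating the Gaussian kernel gives
\[
 u_t(X_t)=-t^{-1/2}\,\E[Y\mid X_t].
\]
So the Fisher information $J(\mu_t)=\E|u_t(X_t)|^2$ is finite. The same formula in dimension one shows that the score of $(\mu_t)_\theta=\mu_\theta*N(0,t)$ is $\E[\theta\cdot u_t(X_t)\mid\theta\cdot X_t]$. Hence
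\[
 d\,\cR_{\mu_t}(u_t)=J(\mu_t)-d\int J((\mu_t)_\theta)\dd\sigma(\theta).
\]
The formula also gives $\E u_t(X_t)=0$ and $\E[u_t(X_t)\cdot X_t]=-d$. Projecting $u_t$ orthogonally onto $\cA_d$, we find
\[
 \dist^2_{L^2(\mu_t)}(u_t,\cA_d)=J(\mu_t)-\frac{d^2}{V(\mu)+td}.
\]

For measures with finite second moment and finite entropy, de Bruijn's identity states that $h(\mu_T)-h(\mu)=\frac12\int_0^TJ(\mu_t)\dd t$; see \cite{Barron,CC}. Apply it to $\mu$ and to each $\mu_\theta$. By \eqref{eq:deficit} and \eqref{eq:N},
\begin{align*}
 \cE(\mu)-\cE(\mu_T)&=\frac12\int_0^Td\,\cR_{\mu_t}(u_t)\dd t,\\
 \cN(\mu)-\cN(\mu_T)&=\frac12\int_0^T\dist^2_{L^2(\mu_t)}(u_t,\cA_d)\dd t.
\end{align*}
Finally $h(\mu_T)\ge h(N(0,TI_d))$, so
\[
 0\le\cE(\mu_T)\le\cN(\mu_T)\le\frac d2\log\Bigl(1+\frac{V(\mu)}{Td}\Bigr)\longrightarrow0
 \qquad(T\to\infty).\qedhere
\]
\end{proof}

\begin{proposition}[Stability under entropy contraction]
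\label{prop:sec-stability}
If $\mu\in\cP_H(\R^d)$ satisfies $\SEC(\eta)$ with $1/d\le\eta<1$, then $\cE(\mu)\ge c(\eta)\,\cN(\mu)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:convolution}, every $\mu_t$ satisfies $\SEC(\eta)$. Apply Theorem~\ref{thm:spk} to $\mu_t$ and $u_t$, and integrate in $t$ using Lemma~\ref{lem:heat}.
\end{proof}

\subsection{The two-sided estimate and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be a label with $I(X;W)<\infty$. In \eqref{eq:conditioning}, use $I(\theta\cdot X;W)\le I(X;W)$ and $\cE(\mu^W)\le\cN(\mu^W)$. Taking the infimum over $W$ gives $\cE(\mu)\le\cM(\mu)$.

For the lower bound, let $W$ be the label from Theorem~\ref{thm:decomposition} with $\eta=3/5$. Since $d\ge2$, we have $d\eta-1\ge(d-1)/5$. Proposition~\ref{prop:sec-stability} applies to almost every component, so
\begin{equation}
\label{eq:final}
 \cE(\mu)\ge\frac{d-1}5\,I(X;W)+c(3/5)\,\E\,\cN(\mu^W).
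\end{equation}
This proves the theorem with $c_0=\min\{1/5,\,c(3/5)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Let $\nu\ll\mu$ have Lebesgue density $p$, and let $G\in\cG_d$. By Jensen's inequality,
\[
 \alpha H(\nu|\mu)+(1-\alpha)H(\nu|G)=-\int\log\frac{\rho^\alpha g^{1-\alpha}}p\dd\nu\ge(1-\alpha)D_\alpha(\mu\|G).
\]
This is one half of the variational formula for R\'enyi divergence \cite{vEH}. Take $\nu=\mu^W$, minimize over $G$, and take expectations. For every label with finite information and every $\alpha\in(0,1)$, we get
\begin{equation}
\label{eq:renyi-label}
 \inf_{G\in\cG_d}D_\alpha(\mu\|G)\le\frac\alpha{1-\alpha}\,I(X;W)+\E\,\cN(\mu^W).
\end{equation}
If $\alpha\ge1-1/d$, then $\alpha/(1-\alpha)\ge d-1$. So the infimum of the right-hand side over $W$ is at most $\frac{\alpha}{(d-1)(1-\alpha)}\cM(\mu)$, and Theorem~\ref{thm:main} gives \eqref{eq:renyi}. The optimality statement follows from Proposition~\ref{prop:two} below.
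\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sw}]
Take the label in \eqref{eq:final}. It satisfies $I(X;W)\le5\cE(\mu)/(d-1)$. Conditioning also on $W$ can only decrease an expected conditional variance, so $\E\,\cR_{\mu^W}(T)\le\cR_\mu(T)$. Theorem~\ref{thm:spk}, applied to the components, gives
\[
 c(3/5)\,\E\,\dist^2_{L^2(\mu^W)}(T,\cA_d)\le d\,\cR_\mu(T).
\]
Under the stated Lipschitz hypothesis, Han proves that $\cR_\mu(T)\le\Lambda\cD(\mu,\nu)$; see \cite[Section~3.3]{Han}.
\end{proof}

\section{Stability for log-concave measures}
\label{sec:logconcave}

To prove Theorem~\ref{thm:logconcave}, it is now enough to show that $\cN(\mu)\le C\cM(\mu)$ in the two classes. These quantities are invariant under translations and dilations, so in this section we assume
\[
 \E X=0,\qquad\E|X|^2=1.
\]
For a label with finite information, $h(\mu)=\E h(\mu^W)+I(X;W)$. Hence \eqref{eq:N} gives
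\begin{equation}
\label{eq:N-label}
 \cN(\mu)\le\E\,\cN(\mu^W)-\frac d2\,\E\log V(\mu^W).
\end{equation}
We must therefore bound how much a label can reduce the variance. Suppose that $\sup_a\E|X-a|^{-1/K}\le K$, and let $\nu\in\cP_2(\R^d)$ have mean $m$. Jensen's inequality and \eqref{eq:DV} give a first bound,
\begin{equation}
\label{eq:logV}
 -\log V(\nu)\le2K\int\log\bigl(|x-m|^{-1/K}\bigr)\dd\nu(x)\le2K\bigl(H(\nu|\mu)+\log K\bigr).
\end{equation}
In particular, $\log V(\mu^W)$ is then integrable.

\subsection{Measures with a Gaussian moment}

Log-concave measures need not have a Gaussian moment, so the next lemma allows a truncation.

\begin{lemma}[Removing the label]
\label{lem:remove}
Let $\mu\in\cP_H(\R^d)$ be normalized as above, and let $K\ge2$ and $T\in(0,\infty]$. Put $y(x)=x\one_{\{|x|\le T\}}$ and $\beta=\E[|X|^2\one_{\{|X|>T\}}]$. If
\[
 \E e^{|y(X)|^2/K}\le K,\qquad\sup_a\E|X-a|^{-1/K}\le K,
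\]
then $\cN(\mu)\le C_K(\cM(\mu)+d\beta)$, where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Let $\nu\in\cP_2(\R^d)$ have mean $m$ and second moment $S$. Put $V=V(\nu)=S-|m|^2$ and
\[
 t:=H(\nu|\mu)+\beta+\int_{\{|x|>T\}}|x|^2\dd\nu.
\]
We claim that
\begin{equation}
\label{eq:claim}
 S-1-\log V\le C_K\,t.
\end{equation}
If $t=0$, then $\nu=\mu$ and there is nothing to prove.

Suppose that $0<t\le1/(4K^2)$. We argue as in the weighted Pinsker inequalities of \cite{BV}. Let $\phi$ be $|y|^2$, or $\theta\cdot y$ for some $\theta\in\Sd$. Since $|\phi|\le1+|y|^2$, Taylor's formula gives
\[
 \log\E e^{r(\phi(X)-\E\phi(X))}\le C_Kr^2,\qquad|r|\le\frac1{2K}.
\]
Taking $r=\pm\sqrt t$ in \eqref{eq:DV}, we get $|\int\phi\dd\nu-\int\phi\dd\mu|\le C_K\sqrt t$. Under either measure, the region $\{|x|>T\}$ contributes at most $t$ to the second moment and at most $\sqrt t$ to the mean. Thus $|m|+|S-1|\le C_K\sqrt t$. Hence there is $t_K>0$ such that, for $t\le t_K$, we have $|V-1|\le C_K\sqrt t\le1/2$ and
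\[
 S-1-\log V=|m|^2+(V-1-\log V)\le C_Kt.
\]
For $t>t_K$, \eqref{eq:DV} gives $S\le K(t+\log K)+t$. Together with \eqref{eq:logV}, this proves \eqref{eq:claim} in the remaining range.

Apply \eqref{eq:claim} to $\nu=\mu^W$. Since $\E S=1$, we obtain
\[
 -\E\log V(\mu^W)\le C_K\bigl(I(X;W)+2\beta\bigr).
\]
Insert this into \eqref{eq:N-label}, use $d/2\le d-1$, and minimize over $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}(ii)]
Combine Lemma~\ref{lem:remove} for $T=\infty$ with Theorem~\ref{thm:main} and \eqref{eq:N}.
\end{proof}

\subsection{Log-concave measures}

We use two classical facts. First, a log-concave density on $\R$ with variance $v$ is bounded by $v^{-1/2}$ \cite[Lemma~5.5]{LV}. Second, Borell's lemma \cite{Borell} states that if $X$ is log-concave and $p=\Pp(|X|>t)<1/2$, then
\begin{equation}
\label{eq:borell}
 \Pp(|X|>rt)\le\Bigl(\frac p{1-p}\Bigr)^{(r+1)/2},\qquad r\ge1.
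\end{equation}
In particular $\E|X|^4\le C$ under our normalization. In this subsection $C$ denotes universal constants.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}(i)]
A measure with a log-concave density belongs to $\cP_H(\R^d)$. Put $n=\cN(\mu)/d$ and $m=\cM(\mu)/d$. We must show that $n\le Cm$, and we may assume $n>0$.

\emph{Step 1: a negative moment.}
If a real random variable $A$ has density at most $L$, then $\E|A|^{-1/2}\le5\sqrt L$, as one sees by splitting at $|A|=1/L$. Work in coordinates in which the covariance of $X$ is diagonal, with entries $\lambda_i$, so that $\sum\lambda_i=1$. For fixed $\xi$, the variable $\xi\cdot(X-a)$ is log-concave with variance $\sum\lambda_i\xi_i^2$. Average over $\xi\sim\gamma_d$ and use the convexity of $t\mapsto t^{-1/4}$:
\[
 \E|\xi_1|^{-1/2}\;\E|X-a|^{-1/2}=\E|\xi\cdot(X-a)|^{-1/2}
 \le5\,\E\Bigl(\sum\lambda_i\xi_i^2\Bigr)^{-1/4}\le5\,\E|\xi_1|^{-1/2}.
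\]
Thus $\sup_a\E|X-a|^{-1/2}\le5$. So the negative moment hypothesis of Lemma~\ref{lem:remove}, and with it \eqref{eq:logV}, holds for $K=144$.

\emph{Step 2: small relative entropy.}
Assume $n\le1/24$. Let $G=N(0,I_d/d)$, so that $H(\mu|G)=nd$. Since $\int e^{d|x|^2/4}\dd G=2^{d/2}$, we have $G(|x|>t)\le e^{-t^2d/8}$ for $t\ge2$. Apply \eqref{eq:DV} to $\frac{t^2d}{16}\one_{\{|x|>t\}}$. This gives
\[
 \Pp(|X|>t)\le4n+2e^{-t^2/8},\qquad t\ge2.
\]
Put $t_0=\sqrt{8\log(1/n)}$. Then
\begin{equation}
\label{eq:gauss-tail}
 \Pp(|X|>t)\le6e^{-t^2/8},\qquad0\le t\le t_0,
\end{equation}
the range $t<2$ being trivial.

Take $T=3t_0$ in Lemma~\ref{lem:remove}. By \eqref{eq:gauss-tail} at $t/3$, we have $\Pp(|y(X)|>t)\le6e^{-t^2/72}$ for all $t\ge0$. Hence $\E e^{|y(X)|^2/144}\le7$. Moreover $\Pp(|X|>t_0)\le6n$, so \eqref{eq:borell} gives $\Pp(|X|>rt_0)\le(12n)^{(r+1)/2}$. Integrating this tail over $r\ge3$ yields $\beta\le Ct_0^2n^2$. Lemma~\ref{lem:remove} with $K=144$ now gives
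\[
 n\le Cm+Cn^2\log(1/n).
\]
There is a universal $n_0\in(0,1/24]$ such that the last term is at most $n/2$ when $n\le n_0$. In this range, $n\le Cm$.

\emph{Step 3: large relative entropy.}
Let $\nu\in\cP_2(\R^d)$ with $H:=H(\nu|\mu)<\infty$, and let $F$ be the density of $\nu\otimes\nu$ with respect to $\mu\otimes\mu$. Since $(1-F)_+^2\le2(F\log F-F+1)$, we have $\|(1-F)_+\|_{L^2(\mu\otimes\mu)}^2\le4H$. The fourth moment bound and the Cauchy--Schwarz inequality give
\[
 V(\nu)=\frac12\iint|x-x'|^2F\dd\mu\dd\mu\ge1-C\sqrt H.
\]
Using this for small $H$, and \eqref{eq:logV} otherwise, we get $-\log V(\nu)\le C(H+\sqrt H)$. Apply this to $\nu=\mu^W$ in \eqref{eq:N-label}, use Jensen's inequality, and minimize over $W$. The result is
\[
 n\le C(m+\sqrt m).
\]
If $n>n_0$, this bounds $m$ below by a universal constant. Then $\sqrt m\le Cm$, and again $n\le Cm$.

Theorem~\ref{thm:main} and \eqref{eq:N} complete the proof.
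\end{proof}

\section{Examples and obstructions}
\label{sec:examples}

\subsection{Measures with entropy contraction}

Theorem~\ref{thm:spk} gives a dimension-free SPK inequality, without any conditioning, for the following measures. By Lemma~\ref{lem:convolution}, it also applies to their convolutions.

\begin{proposition}[Two sufficient conditions]
\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\mu=e^{-\psi}\cL^d$ with $\psi\in C^2$ and $aI_d\le\nabla^2\psi\le bI_d$, where $a>0$. Then $\mu$ satisfies $\SEC(1-\frac a{2b})$.
\item Let $\mu$ satisfy $\SEC(\eta)$, and let $\mu'\ll\mu$ be a probability measure with $0<a\le\mathrm d\mu'/\mathrm d\mu\le b$. Then $\mu'$ satisfies $\SEC(1-\frac ab(1-\eta))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Ascolani, Lavenant and Zanella \cite{ALZ} proved the following under this hypothesis. If the coordinates are divided into $k$ blocks, and $\nu_{-j}$ denotes the marginal that omits the $j$-th block, then
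\[
 \frac1k\sum_{j=1}^kH(\nu_{-j}|\mu_{-j})\le\Bigl(1-\frac a{kb}\Bigr)H(\nu|\mu).
\]
Apply this to the two blocks $\R\theta$ and $\theta^\perp$. For a unit vector $\theta'\perp\theta$, data processing gives
\[
 H(\nu_\theta|\mu_\theta)+H(\nu_{\theta'}|\mu_{\theta'})\le(2-a/b)H(\nu|\mu).
\]
Now average over orthonormal pairs $(\theta,\theta')$.

(ii) We follow the perturbation argument of Holley and Stroock \cite{HS}. Let $f\ge0$ be bounded, and use the notation from the proof of Lemma~\ref{lem:functional}. The infimum of $\E[f\log(f/k)-f+k]$ over positive constants $k$ is $\Ent f$. Its infimum over ridge variables bounded above and below by positive constants is $\Ent f-\Ent\bar f$. The integrand is non-negative. So replacing $\mu$ by $\mu'$ multiplies the first infimum by at most $b$, and the second by at least $a$.
\end{proof}

\subsection{Two distant Gaussians}

One example proves all the optimality statements in the introduction. For $\omega>0$, let $\cM_\omega$ be defined as in \eqref{eq:M} with $\omega$ in place of $d-1$.

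\begin{proposition}[Mixture obstruction]
\label{prop:two}
Fix $d\ge2$, $\alpha\in(0,1)$ and $\omega>0$. Let $\mu^{(R)}=\frac12N(-Re_1,I_d)+\frac12N(Re_1,I_d)$. As $R\to\infty$,
\begin{gather*}
 \cE(\mu^{(R)})\to(d-1)\log2,\qquad\cM_\omega(\mu^{(R)})\to\omega\log2,\\
 \inf_{G\in\cG_d}D_\alpha(\mu^{(R)}\|G)\to\frac\alpha{1-\alpha}\log2,\qquad\cN(\mu^{(R)})\to\infty.
\end{gather*}
\end{proposition}

\begin{proof}
Let $W$ indicate the component. Then $I(X;W)\to\log2$, and $I(\theta\cdot X;W)\to\log2$ whenever $\theta\cdot e_1\ne0$. The components have zero deficit, so \eqref{eq:conditioning} gives the first limit. Since $h(\mu^{(R)})\le h(\gamma_d)+\log2$, we have $\cN(\mu^{(R)})\ge\frac d2\log(1+R^2/d)-\log2$, which gives the last.

For the other two limits we may take $\omega=\alpha/(1-\alpha)$. By \eqref{eq:renyi-label} and the label just used,
\[
 \inf_{G\in\cG_d}D_\alpha(\mu^{(R)}\|G)\le\cM_\omega(\mu^{(R)})\le\omega\log2.
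\]
Let $\rho$ be the density of $\mu^{(R)}$, and let $g_\pm$ be the densities of its components. For $G\in\cG_d$ with density $g$,
\[
 \int\rho^\alpha g^{1-\alpha}\le2^{-\alpha}\Bigl(\int g_-^\alpha g^{1-\alpha}+\int g_+^\alpha g^{1-\alpha}\Bigr),
\]
and each integral on the right is at most $1$. One of the two centers, say $z$, is at distance at least $R$ from the center of $G$. Since $g$ is a radially decreasing probability density,
\[
 G\bigl(B(z,\sqrt R)\bigr)\le\Bigl(\frac{\sqrt R}{R-\sqrt R}\Bigr)^d\longrightarrow0.
\]
The same ball has $N(z,I_d)$-measure tending to $1$. By H\"older's inequality on the ball and on its complement, the corresponding integral tends to $0$, uniformly in $G$. Thus $\sup_G\int\rho^\alpha g^{1-\alpha}\le2^{-\alpha}+o(1)$. This is the lower bound $\inf_GD_\alpha(\mu^{(R)}\|G)\ge\omega\log2-o(1)$.
\end{proof}

\appendix

\section{The incidence formula}
\label{app:incidence}

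We prove \eqref{eq:incidence}, which is a formula of Blaschke--Petkantschin type. For every Borel $K\ge0$ on $\R^d\times\R^d$,
\begin{equation}
\label{eq:BP}
 \int_{\R^d}\frac1{|\xi|}\int_{\xi^\perp}K(z,\xi)\dd\cH^{d-1}(z)\dd\xi
 =\int_{\R^d}\frac1{|z|}\int_{z^\perp}K(z,\xi)\dd\cH^{d-1}(\xi)\dd z.
\end{equation}
Indeed, let $(\theta,\theta')$ be a uniformly distributed orthonormal pair. In polar coordinates, both sides equal
\[
 |\mathbb S^{d-1}|\,|\mathbb S^{d-2}|\int_0^\infty\!\!\int_0^\infty(rt)^{d-2}\,\E K(r\theta,t\theta')\dd r\dd t.
\]
Take $K(z,\xi)=\rho(x+z)F(\xi)(2\pi)^{-d/2}e^{-|\xi|^2/2}$. The left-hand side of \eqref{eq:BP} becomes $\E[F(\xi)p_\xi(\xi\cdot x)]$. On the right-hand side, the measure $(2\pi)^{-d/2}e^{-|\xi|^2/2}\dd\cH^{d-1}(\xi)$ on $z^\perp$ is $(2\pi)^{-1/2}\gamma_{z^\perp}$. Substituting $y=x+z$ gives \eqref{eq:incidence}.

\section{A formula for the mixture cost}
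\label{app:closed}

We prove \eqref{eq:M-closed} by the standard duality computation of rate--distortion theory. For a probability measure $\pi$ on $\cG_d$, put
\[
 m_\pi(x):=\int g(x)^{1/d}\dd\pi(g),\qquad L(\pi):=\int\rho\log\frac\rho{m_\pi^d}\dd x.
\]
Jensen's inequality gives $\int m_\pi^d\le1$, so $L(\pi)$ is well defined in $[0,\infty]$. Consider three probability measures on $\R^d\times\cG_d$:
\[
 P_1=\rho(x)\dd x\dd\pi(g),\qquad
 P_2=g(x)\dd x\dd\pi(g),\qquad
 P_*=\frac{g(x)^{1/d}}{m_\pi(x)}\,P_1.
\]
The first marginal of $P_*$ is $\mu$. For any $P$ with first marginal $\mu$, comparing the logarithms of the densities gives
\begin{equation}
\label{eq:duality}
 (d-1)H(P|P_1)+H(P|P_2)=d\,H(P|P_*)+L(\pi).
\end{equation}

Suppose that $L(\pi)<\infty$, and let $(X,W)$ have law $P_*$. The chain rule gives $I(X;W)\le H(P_*|P_1)$ and $\E\,\cN(\mu^W)\le H(P_*|P_2)$. By \eqref{eq:duality}, $\cM(\mu)\le L(\pi)$.

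Conversely, let $W$ be any label with finite information. Let $G_W\in\cG_d$ have the same mean and total variance as $\mu^W$, so that $H(\mu^W|G_W)=\cN(\mu^W)$. Let $\pi$ be the law of $G_W$, and let $P$ be the law of $(X,G_W)$. Data processing gives $H(P|P_1)\le I(X;W)$ and $H(P|P_2)\le\E\,\cN(\mu^W)$. By \eqref{eq:duality}, $L(\pi)$ is at most the cost of $W$ in \eqref{eq:M}. This proves \eqref{eq:M-closed}.

\end{document}
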